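# Multi-class active learning from a contaminated pool: the computational role of the doubling assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbors active learning has been analysed under a margin assumption, a smoothness assumption expressed through the probability of balls, and a doubling assumption. We ask what fraction of the pool may consist of arbitrary outliers if the excess risk must stay below $\epsilon$. We show that, in every metric space, a fraction of order $\epsilon$ can be tolerated with the same number of labels as for a clean pool, up to logarithmic factors. With a doubling marginal this takes polynomial time. Without it, our algorithm is polynomial up to a fraction $\epsilon^{\max(1,\,d/(\alpha(\beta+1)))}$, where $\alpha/d$ and $\beta$ are the smoothness and noise exponents. We prove that this exponent is optimal, unconditionally for statistical query learners, and for all polynomial-time learners under the sparse LPN assumption.

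## 1 Introduction

An active learner receives a pool of unlabeled points and pays for each label it requests. Ndjia Njike and Siebert (2022) introduced `MKAL`, a multi-class algorithm that reaches excess risk $\epsilon$ with $\tilde O(\epsilon^{-(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))})$ requests. Their analysis uses a margin assumption (H1), the smoothness assumption (H2) of Chaudhuri and Dasgupta (2014), and a doubling assumption (H3). The last one does not appear in the exponent, and passive learning does not need it.

`MKAL` trusts its pool twice: it measures the probability of balls with it, and it labels a point by polling that point's neighbors. Suppose that a fraction $\kappa$ of the pool is arbitrary. Under (H3), an outlier is a close neighbor of few clean points. Without (H3), the same outliers can be the nearest neighbors of all of them. This suggests asking how large $\kappa$ may be, and whether (H3) changes the answer.

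Let $\vartheta=d/(\alpha(\beta+1))$. Up to factors $\epsilon^{o(1)}$, we find that the largest tolerable $\kappa$ is as follows.

| Assumptions | Unlimited time | Polynomial time |
|---|---|---|
| (H1), (H2), (H3) | $\epsilon$ | $\epsilon$ |
| (H1), (H2) | $\epsilon$ | $\epsilon^{\max(1,\vartheta)}$ |

Each entry is attained with the label complexity of `MKAL`, up to logarithmic factors. The optimality of the last entry is conditional on sparse LPN, and unconditional for statistical queries. For $\alpha=\beta=1$ and $d=10$, dropping (H3) lowers the efficiently tolerable fraction from $\epsilon$ to $\epsilon^5$, at no polynomial cost in labels.

Section 2 reviews related work and Section 3 gives the setting. The algorithm is described in Section 4 and analysed in Section 5. Section 6 contains the lower bound, and Section 7 concludes. The longer proofs are in the Supplementary Materials.

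## 2 Related works

**Active learning.** The exponent of `MKAL` is the one found for Hölder regression functions by Minsker (2012) and Locatelli et al. (2017), whose scheme of shrinking uncertain regions we follow. Kpotufe et al. (2022) studied several classes and ties. Kontorovich et al. (2016) and Dasgupta and Freund (2023) gave algorithms for general metric spaces. These works do not treat contamination.

**Nearest neighbors.** Chaudhuri and Dasgupta (2014) obtained passive rates under (H1) and (H2) alone. Györfi and Weiss (2021) analysed votes in the Voronoi cells of random prototypes, which are the starting point of our partitions. Zhang et al. (2024) showed experimentally that one inserted point can become the nearest neighbor of most queries in a high-dimensional embedding.

**Contaminated data.** Active learning with corruptions has been studied for fixed hypothesis classes (Chen et al., 2021; Balcan et al., 2022) and on graphs (Bressan et al., 2026). Robust passive regression is treated by Zhao and Wan (2023) and Li and Neykov (2026). Our selection step is a Scheffé-type tournament (Devroye and Lugosi, 2001), whose robustness was exploited by Chen et al. (2016). Our schedule of rounds is of the kind used in batched bandits (Perchet et al., 2016).

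**Computational lower bounds.** Computational gaps are known in robust parametric estimation (Diakonikolas et al., 2017), but we know of none under (H2). Our proof borrows three ideas:

- Decision lists can have exponentially small correlation with low-degree functions (Beigel, 1994).
- A relation can be checked locally while staying locally hidden (Dwork et al., 1992).
- Hardness of learning can be derived from functions with no low-degree part (Dachman-Soled et al., 2015) and from sparse noisy equations (Daniely, 2016).

## 3 Notations and assumptions

### 3.1 General notations

Let $(\mathcal X,\rho)$ be a separable metric space. Let $P$ be a law on $\mathcal X\times\{1,\dots,M\}$ with marginal $\mu$ and regression function $\eta=(\eta_1,\dots,\eta_M)$. The excess risk of a classifier $f$ is $\mathcal E(f)=\int(\max_y\eta_y-\eta_f)\,d\mu$.

We write $\|\cdot\|$ for the maximum norm, and $\zeta(v)$ for the gap between the two largest coordinates of $v$. Thus $|\zeta(v)-\zeta(v')|\le2\|v-v'\|$.

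Balls $B(x,r)$ are open, and $\nu(x,z)=\mu(B(x,\rho(x,z)))$. For $0<p<1$, the set $\{z:\nu(x,z)\le p\}$ contains the smallest closed ball around $x$ of mass at least $p$. Hence

$$\mu\{z:\nu(x,z)\le p\}\ge p.\tag{1}$$

### 3.2 Assumptions

The parameters $\alpha$ and $d$ enter only through $\gamma=\alpha/d$. We fix $0<\gamma\le1$, $\beta>0$ with $\beta\gamma<1$, and $C,L\ge1$. Then $\vartheta=1/(\gamma(\beta+1))$.

**Assumption 1** (Margin). For all $t>0$,
$$\mu\{x:\zeta(\eta(x))\le t\}\le Ct^\beta.\tag{H1}$$

**Assumption 2** (Smoothness). For all $x,z\in\operatorname{supp}\mu$,
$$\|\eta(x)-\eta(z)\|\le L\,\nu(x,z)^\gamma.\tag{H2}$$

**Assumption 3** (Doubling, used only where stated). For all $x\in\operatorname{supp}\mu$ and $r>0$,
$$\mu(B(x,2r))\le C_{db}\,\mu(B(x,r)).\tag{H3}$$

Under (H3), using closed balls in (H2) only changes $L$.

### 3.3 Active learning procedure

The pool is an i.i.d. sample with hidden labels from

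$$\tilde P=(1-\kappa)P+\kappa Q,$$

where $Q$ is arbitrary and $\kappa\le1/2$ is a known upper bound on the contamination. Draws from $Q$ are called *outliers*. The marginal $\tilde\mu$ satisfies $\mu/2\le\tilde\mu\le\mu+\kappa$.

The assumptions and the risk refer to $P$. In particular, the model covers laws that satisfy (H1) and (H2) once a set of probability $\kappa$ is removed. Evaluating a distance counts as one operation.

### 3.4 Specific notations

For $\epsilon,\delta\in(0,\frac12)$, let

$$\Delta=\tfrac18\Big(\frac{\epsilon}{2C}\Big)^{\frac1{\beta+1}},\qquad\lambda=\sqrt{\frac{\beta\gamma}{2\gamma+1}}<1,\qquad t_j=2^{-j}\Delta^{1-\lambda^j}.$$

Let $J\ge2$ be the least integer with $\Delta^{-\lambda^J}\le2$. Then $J=O(1+\log\log(1/\epsilon))$, $t_0=1$, $t_j\le t_{j-1}/2$, and $2^{-J}\Delta\le t_J\le2\Delta$.

Put $K=2$ for the general version of the algorithm and $K=8C_{db}^2+2$ for the doubling version. Let

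$$\xi=\frac{\epsilon}{8(10^6K)^J},\qquad\Lambda=\log\frac{M}{\xi\delta}.$$

Thus $\xi\ge\epsilon/\operatorname{polylog}(1/\epsilon)$. The constant $c_0$ is sufficiently large in terms of the parameters of the assumptions. The notation $\tilde O$ hides such constants and powers of $\Lambda$.

## 4 The RMAL algorithm

`RMAL` (Robust Multi-class Active Learning) works in $J$ rounds. Round $j$ estimates $\eta$ to accuracy $t_j$ on a region $W_j$, using labels from the larger region $W_{j-1}$. Every sample drawn below is a fresh part of the pool.

**Algorithm 1:** `RMAL`

1. Set $W_0=W_1=\mathcal X$ and $g_0=0$.
2. For $j=1,\dots,J$, with $t=t_j/14$:
   - Repeat $\lceil c_0\Lambda\rceil$ times: call `Neighborhoods`, apply `Vote` to each system returned, and keep one estimate with `Select`.
   - Let $g_j$ be the coordinatewise median of the kept estimates.
   - Set $W_{j+1}=\{x\in W_j:\zeta(g_j(x))\le13t_j\}$.
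3. Output $\hat f(x)=\arg\max_y g_{j,y}(x)$, where $j\le J$ is the last index with $x\in W_j$.

### 4.1 Neighborhoods subroutine

A *system* assigns a set $V(x)\subset\mathcal X$ to each point $x$. The subroutine returns a list of systems and a number $v$, the intended lower bound on the mass of these sets.

**Doubling version.** Let $p=(t/L)^{1/\gamma}$ and $v=p/8$. Draw $m=\lceil c_0\Lambda/p\rceil$ points. Return one system, in which $V(x)$ is the smallest closed ball around $x$ containing at least $mp/4$ of them.

**General version.** Let

$$T=\lceil\log_4(200/\xi)\rceil,\quad p=\Big(\frac t{2TL}\Big)^{1/\gamma},\quad m=\lceil c_0\Lambda/p\rceil,\quad v=\frac1{32m},\quad k=\lfloor200\kappa Tm\rfloor.$$

Draw $Tm+k$ *prototypes*, and samples $S'_1,\dots,S'_T$ of size $\lceil c_0m\Lambda\rceil$. Return one system for each way of deleting $k$ prototypes, built as follows.

Split the remaining prototypes, in order, into groups $S_1,\dots,S_T$ of size $m$. Let $\pi_i(x)$ be the nearest neighbor of $x$ in $S_i$, with ties broken by index. Start from $R_0=\mathcal X$. At stage $i=1,\dots,T$, treat each piece $A_z=\{x\in R_{i-1}:\pi_i(x)=z\}$, $z\in S_i$:

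- If $z\notin R_{i-1}$, add $A_z$ to the cell that contains $z$.
- If $z\in R_{i-1}$ and $A_z$ contains a fraction at least $1/(16m)$ of $S_i'$, make $A_z$ a new cell, with *founder* $z$.
- Otherwise, leave $A_z$ in the unassigned set $R_i$.

Finally, $V(x)$ is the cell of $x$, or is empty if $x\in R_T$. The purpose of the merging is to make every cell heavy, so that one batch of labels serves all the deletions.

### 4.2 Vote subroutine

Draw one batch of $\lceil c_0\Lambda/(vt^2)\rceil$ points, common to all the systems, and request the labels of those in $W_{j-1}$. For $x\in W_j$, let $\bar h(x)$ be the vector of label frequencies in $V(x)\cap W_{j-1}$, or $0$ if no point falls there. The estimate $h(x)$ is the coordinatewise projection of $\bar h(x)$ on the box $\{u:\|u-g_{j-1}(x)\|\le2t_{j-1}\}$.

### 4.3 Select subroutine

Let $\mathcal H$ be the list of estimates. If it has one element, return it. Otherwise let $\tau=2t$, draw $w'=\lceil3\log(100|\mathcal H|)/(\tau\kappa)\rceil$ points, and request the labels of those in $W_j$.

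For $h,h'\in\mathcal H$, let $y=y(x)$ be the first coordinate maximizing $|h_y(x)-h_y'(x)|$. Let $S(h,h')$ be the sample mean of

$$\mathbb 1\{X\in W_j,\ \|h(X)-h'(X)\|>6\tau\}\ \operatorname{sign}(h_y(X)-h'_y(X))\Big(\frac{h_y(X)+h'_y(X)}2-\mathbb 1\{Y=y\}\Big).$$

Return an $h$ minimizing $\max_{h'}S(h,h')$.

## 5 Theoretical properties of `RMAL`

### 5.1 Main idea

Outliers rule out uniform accuracy, so in round $j$ we control the *defect*

$$\operatorname{def}_\tau(h)=\int_{W_j}(\|h-\eta\|-\tau)_+\,d\mu.$$

Let $D_j=\operatorname{def}_{t_j}(g_j)$ and $E_j=\{x\in W_j:\|g_j(x)-\eta(x)\|>2t_j\}$. Then $D_0=0$, and

$$\mu(E_j)\le D_j/t_j,\qquad\int_{E_j}\|g_j-\eta\|\,d\mu\le2D_j.\tag{2}$$

Each round multiplies the accumulated defect by a constant. There are only $O(\log\log(1/\epsilon))$ rounds, so the total loss is polylogarithmic.

### 5.2 Preliminary result

**Proposition 5.1.** *Under (H1):*

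1. *If $x\in W_{j+1}\setminus E_j$, then $\zeta(\eta(x))\le17t_j$.*
2. *If $x\in W_j\setminus(W_{j+1}\cup E_j)$, then $\zeta(\eta(x))>9t_j$, and $g_j(x)$ and $\eta(x)$ have the same maximizer.*
3. $\mathcal E(\hat f)\le\epsilon/2+4\sum_{j\le J}D_j$.

*Proof.* Off $E_j$, replacing $g_j$ by $\eta$ changes any difference of two coordinates by at most $4t_j$. This gives the first two items.

If $x$ is classified by $g_j$, its pointwise excess risk is at most $2\|g_j(x)-\eta(x)\|$. By (2), such points in $E_j$ contribute at most $4D_j$. Off $E_j$, item 2 shows that a mistake requires $j=J$. It then costs at most $4t_J$ and requires $\zeta(\eta(x))\le4t_J$. These points contribute at most $C(4t_J)^{\beta+1}\le\epsilon/2$. □

### 5.3 Main results

**Theorem 5.1** (Arbitrary metric spaces). *Assume (H1), (H2) and $\kappa\le\xi$. With probability at least $1-\delta$, the general version of* `RMAL` *satisfies $\mathcal E(\hat f)\le\epsilon$, using $n$ labels and a pool of size $w$, where*

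$$n=\tilde O\Big(\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\Big),\qquad w=\tilde O\Big(\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}}\Big).$$

*The classifier can be evaluated in polynomial time, and the training time is*

$$\operatorname{poly}(M,1/\epsilon,\log(1/\delta))\cdot\exp\big(\tilde O(\kappa\,\epsilon^{-\vartheta})\big).$$

*In particular, for some constant $c$, the algorithm is correct and polynomial whenever $\kappa\le\epsilon^{\max(1,\vartheta)}\Lambda^{-c}$.*

**Theorem 5.2** (Doubling marginals). *If (H3) also holds, the doubling version has the same guarantees and runs in polynomial time for every $\kappa\le\xi$.*

Both theorems are proved in Section A.1. Remark A.2 shows that, for $\gamma<1$, the condition $\kappa\le\xi$ is necessary up to logarithmic factors.

## 6 Computational lower bound

We take two classes, written $\pm1$, and give the learner all labels for free. A learner *tolerates the exponent $a$* if, for all small $\epsilon$, it achieves $\mathcal E\le\epsilon$ with probability at least $2/3$ whenever (H1) and (H2) hold and $\kappa=\epsilon^a$. We require this only on finite metric spaces whose points are strings of at most $\log^2(1/\epsilon)$ bits. We consider two kinds of learners, each with an arbitrary constant $A_1$.

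- A *polynomial learner* has pool size, training time and evaluation time at most $\epsilon^{-A_1}$.
- A *statistical query learner* (Kearns, 1998) knows $\rho$ and $\tilde\mu$ and has unlimited time. It asks adaptively for the $\tilde P$-means of at most $\epsilon^{-A_1}$ functions with values in $[-1,1]$. Each answer may be wrong by $\epsilon^{A_1}$.

For the first kind we need a hardness assumption. Let $q=2^{\lceil\sqrt{\log_2N}\rceil}$, and let $s\in\mathbb F_q^N$ be uniform. A *$k$-sparse equation* is a pair $(\mathbf a,b)$, with $\mathbf a$ uniform among the vectors having exactly $k$ nonzero entries. In the *planted* case, $b=\mathbf a\cdot s$ with probability $1/2$, and $b$ is uniform otherwise. In the *null* case, $b$ is always uniform.

**Assumption 4** (Sparse LPN over $\mathbb F_q$). For every $A$ there is $k$ such that no polynomial-size circuits distinguish $N^A$ planted equations from $N^A$ null equations with advantage $1/2$ for all large $N$.

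The binary form of this assumption goes back to Alekhnovich (2003), and versions over larger fields are used by Dao et al. (2023). Bangachev et al. (2024) survey the evidence. Known polynomial-time attacks need about $N^{k/2}$ equations.

**Theorem 6.1.** *Suppose that $\vartheta>1$, and let $a<\vartheta$.*

1. *No statistical query learner tolerates the exponent $a$.*
2. *Under Assumption 4, no polynomial learner tolerates the exponent $a$.*

The proof is in Section A.2. In the hard instances, each ordinary point has a list of small atoms as its nearest neighbors, and many of these atoms are outliers. Assumption (H2) only requires the point to agree with the first clean atom of its list. This is enough freedom to make $\eta$ compute a decision list of a hidden vector.

## 7 Conclusions and perspectives

For contaminated pools, the doubling assumption affects neither the tolerable fraction of outliers nor the label bound, up to logarithmic factors. It affects computation, and it does so exactly when $\alpha(\beta+1)<d$.

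Our results are theoretical. The logarithmic factors are large, the parameters are assumed known, and we report no experiments. Adaptation to these parameters, and the optimal running time for $\epsilon^\vartheta\ll\kappa\ll\epsilon$, are left open.

# Supplementary Materials

## A Missing proofs

### A.1 Proof of Theorems 5.1 and 5.2

In Lemmas A.1 to A.4 we fix a round $j$ and condition on the earlier rounds. Note that $T$ and $\log(1/p)$ are $O(\Lambda)$.

**Definition A.1.** A system is *regular* if there is a set $Z\supset\mathcal X\setminus\operatorname{supp}\mu$ with $\mu(Z)\le\xi$ such that:

- (N1) $\tilde\mu(V(x))\ge v$ for $x\notin Z$;
- (N2) $\|\eta(x)-\eta(z)\|\le t$ for $x\notin Z$ and $z\in V(x)\setminus Z$;
- (N3) $\displaystyle\int_{Z^c}\frac{\mathbb 1\{z\in V(x)\}}{\tilde\mu(V(x))}\,d\mu(x)\le K$ for every $z\in\mathcal X$.

#### A.1.1 Regular systems

**Lemma A.1.** *In the general version, some returned system is regular with probability at least $0.95$.*

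*Proof.* Since $\kappa\le1/200$, the expected number of outlying prototypes is at most $2\kappa Tm$. By Markov's inequality there are at most $k$ of them with probability $0.99$. Condition on their positions and fix a deletion that removes them all. The groups $S_i$ are then i.i.d. samples from $\mu$. Each of the four events below fails with probability at most $0.01$.

*Masses.* The pieces of stage $i$ are independent of $S_i'$. By Chernoff bounds over the $Tm$ pieces, every piece that opens a cell has $\tilde\mu$-mass at least $1/(32m)$, and every piece left unassigned has $\tilde\mu$-mass at most $1/(8m)$. This is the first event. Let $G_i$ be its restriction to the first $i$ stages.

*Unassigned points.* On $G_i$ we have $\mu(R_i)\le|S_i\cap R_{i-1}|/(4m)$, counting with multiplicity. Since $S_i$ is independent of the earlier stages,

$$\mathbb E[\mu(R_i)\mathbb 1_{G_i}]\le\tfrac14\,\mathbb E[\mu(R_{i-1})\mathbb 1_{G_{i-1}}]\le4^{-i}.$$

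The second event is $\mu(R_T)\mathbb 1_{G_T}\le\xi/2$.

*Covering.* Say that $S_i$ covers $x$ if $\nu(x,\pi_i(x))\le p$. By (1), this fails for a fixed $x$ with probability at most $e^{-mp}\le e^{-c_0\Lambda}$. The third event is that each group covers all prototypes of the later groups. The fourth is that the points missed by some group have $\mu$-mass at most $\xi/2$.

Let $Z$ consist of those points, $R_T$, and the complement of the support. Then (N1) holds.

Suppose that $x\in\operatorname{supp}\mu$ is assigned at stage $i$ and covered by $S_i$. By (H2), $\|\eta(x)-\eta(\pi_i(x))\|\le Lp^\gamma$. The prototype $\pi_i(x)$ is either the founder of the cell, or was assigned to it at an earlier stage. By induction, $\eta(x)$ is within $iLp^\gamma\le t/2$ of the value at the founder. This gives (N2).

Finally, the integral in (N3) is at most $\mu(V(z))/\tilde\mu(V(z))\le2$, and it is zero if $z\in R_T$. □

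**Lemma A.2.** *Under (H3), the system of the doubling version is regular with probability at least $0.95$.*

*Proof.* Fix $x$. By (1), the set $\{z:\nu(x,z)\le p\}$ has $\tilde\mu$-mass at least $p/2$. The union of the closed balls around $x$ of $\tilde\mu$-mass less than $p/8$ has mass at most $p/8$. Except with probability $\xi/20$, the first set receives at least $mp/4$ sample points and the second receives fewer. In that case

$$V(x)\subset\{z:\nu(x,z)\le p\},\qquad\tilde\mu(V(x))\ge p/8.$$

Let $Z$ consist of the points where this fails and the complement of the support. Markov's inequality gives $\mu(Z)\le\xi$ with probability $0.95$, and (N1) and (N2) follow.

For $z\in\mathcal X$, let $A=\{x\in\operatorname{supp}\mu\setminus\{z\}:\nu(x,z)\le p\}$. In a nonempty bounded part $A'$ of $A$, choose $x_0$ with $2\rho(x_0,z)>\sup_{x\in A'}\rho(x,z)$. Then $A'\subset B(x_0,4\rho(x_0,z))$, a ball of mass at most $C_{db}^2p$. Hence

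$$\mu(A)\le C_{db}^2\,p.\tag{3}$$

The set $A$ contributes at most $8C_{db}^2$ to (N3), and the point $x=z$ at most $2$. □

**Remark A.1.** Assumption (H3) is used only for (3). In a Euclidean space of fixed dimension, the argument of Stone (1977) gives (3), with another constant, for every $\mu$. Indeed, within a cone of apex $z$ and angular diameter less than $\pi/3$, the ball $B(x,\rho(x,z))$ contains every $x'\neq z$ with $\rho(x',z)\le\rho(x,z)$. So $A$ has mass at most $p$ in each such cone. The gap of Theorem 6.1 therefore does not occur in fixed Euclidean dimension.

#### A.1.2 Votes and selection

Write $\Sigma_j=\xi+\sum_{i\le j}D_i$.

**Lemma A.3.** *For a regular system, the output of* `Vote` *satisfies $\mathbb E\operatorname{def}_{2t}(h)\le8K\Sigma_{j-1}$.*

*Proof.* The set $Z$ contributes at most $\xi$ to the defect. On $E_{j-1}$, the projection gives $\|h-\eta\|\le2\|g_{j-1}-\eta\|$, so this set contributes at most $4D_{j-1}$.

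Fix $x\in W_j\setminus(Z\cup E_{j-1})$. Then $\eta(x)$ lies in the box, so

$$\|h(x)-\eta(x)\|\le\min(\|\bar h(x)-\eta(x)\|,\,4t_{j-1}).$$

Let $E=\bigcup_{i\le j-2}E_i$, and define

$$b(x)=\frac{\kappa Q_X(V(x))+\mu(V(x)\cap Z)}{\tilde\mu(V(x))},\qquad e(x)=\frac{\mu(V(x)\cap E)}{\tilde\mu(V(x))}.$$

By Proposition 5.1(1) and (N2), every $z\in V(x)\setminus Z$ has $\zeta(\eta(z))\le18t_{j-1}$, which is at most $9t_i$ for all $i\le j-2$. By Proposition 5.1(2), such a $z$ lies in $W_{j-1}\cup E$. Therefore

$$\tilde\mu(V(x)\setminus W_{j-1})\le(b(x)+e(x))\,\tilde\mu(V(x)).$$

We consider two cases.

- If $b(x)+e(x)>1/2$, the error is at most $\min(1,4t_{j-1})\le2b(x)+8t_{j-1}e(x)$.
- Otherwise $V(x)\cap W_{j-1}$ has $\tilde\mu$-mass at least $\tilde\mu(V(x))/2\ge v/2$. The law of the label on this set is within $t+2b(x)$ of $\eta(x)$. By the Chernoff and Hoeffding bounds, $\bar h(x)$ is within $t$ of that law except with probability $\xi$.

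In both cases,

$$\mathbb E(\|h(x)-\eta(x)\|-2t)_+\le\xi+2b(x)+8t_{j-1}e(x).$$

By (N3) and Fubini's theorem, the integrals of $b$ and $e$ over $Z^c$ are at most $2K\xi$ and $K\mu(E)$. By (2), $t_{j-1}\mu(E)\le\sum_{i\le j-2}D_i$. Adding the contributions proves the lemma. □

**Lemma A.4.** *Fix $h^*\in\mathcal H$ and let $D=\operatorname{def}_\tau(h^*)$. With probability at least $0.99$, the output $\hat h$ of* `Select` *satisfies $\operatorname{def}_{7\tau}(\hat h)\le25D+72\kappa$.*

*Proof.* We may assume $|\mathcal H|>1$. Let $A_h=\{x\in W_j:\|h-h^*\|>6\tau\}$ and $I_h=\int_{A_h}\|h-h^*\|\,d\mu$.

Under $P$, given $X\in A_h$, a summand of $S(h,h^*)$ has mean at least

$$\tfrac12\|h-h^*\|-\|h^*-\eta\|\ \ge\ \tfrac13\|h-h^*\|-(\|h^*-\eta\|-\tau)_+.$$

Under $\tilde P$, its mean is therefore at least $I_h/6-D-\kappa$. It lies in $[-1,1]$, and its variance is at most $\sigma^2=I_h/(6\tau)+\kappa$.

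Let $\ell=\log(100|\mathcal H|)$. By Bernstein's inequality, with probability $0.99$ the lower deviations for all $h$ are at most

$$\sqrt{\frac{2\sigma^2\ell}{w'}}+\frac{4\ell}{3w'}\le\frac{\tau\sigma^2}2+\frac{3\ell}{\tau w'}\le\frac{I_h}{12}+2\kappa.$$

So $S(h,h^*)\ge I_h/12-D-3\kappa$ for all $h$. By antisymmetry, $\max_hS(h^*,h)\le D+3\kappa$. The choice of $\hat h$ gives $S(\hat h,h^*)\le D+3\kappa$, and hence $I_{\hat h}\le24(D+3\kappa)$. We conclude with $\operatorname{def}_{7\tau}(\hat h)\le D+I_{\hat h}$. □

#### A.1.3 Risk, label complexity and running time

**Risk.** Recall that $7\tau=t_j$. Combine Lemma A.1 or A.2, Lemma A.3 with Markov's inequality at level $0.01$, and Lemma A.4. With probability at least $0.9$, a repetition keeps an estimate with

$$\operatorname{def}_{t_j}\le(20000K+72)\,\Sigma_{j-1}.$$

Except with probability $\delta/(2J)$, at least two thirds of the repetitions succeed in this sense.

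At each $x$, at least half of the kept estimates have an error no smaller than that of the median. So at least a sixth of all repetitions both succeed and have such an error. Integrating gives $D_j\le6(20000K+72)\Sigma_{j-1}$, and thus $\Sigma_j\le10^6K\,\Sigma_{j-1}$. It follows that $\Sigma_J\le\epsilon/8$, and Proposition 5.1 gives $\mathcal E(\hat f)\le\epsilon$.

**Pool and labels.** If $|\mathcal H|>1$, then $1\le k\le200\kappa Tm$ and $|\mathcal H|\le(2Tm)^k$, so $w'=\tilde O(m/t)$. Round $j$ therefore draws $\tilde O(t_j^{-2-1/\gamma})$ points, which gives the bound on $w$.

Labels are requested only in $W_{j-1}$. For $j\ge2$, Proposition 5.1(1) and (2) give

$$\tilde\mu(W_{j-1})\le C(17t_{j-2})^\beta+\frac{D_{j-2}}{t_{j-2}}+\kappa=\tilde O(t_{j-2}^\beta),$$

because $D_{j-2}$ and $\kappa$ are at most $\epsilon=\tilde O(t_{j-2}^{\beta+1})$. Except with probability $\delta/(2J)$, the number of requests in round $j$ is thus

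$$\tilde O\big(t_{j-2}^\beta\,t_j^{-2-1/\gamma}\big)=\tilde O\big(\Delta^{\beta-2-1/\gamma}\big),$$

where we used $\lambda^2(2+1/\gamma)=\beta$. The bound for $j=2$ also covers $j=1$. This is the stated value of $n$.

**Time.** The training time is polynomial in $M$, $w$ and $|\mathcal H|$. In the doubling version $|\mathcal H|=1$. In general, $\log|\mathcal H|=\tilde O(\kappa\Delta^{-1/\gamma})=\tilde O(\kappa\epsilon^{-\vartheta})$. Evaluating $\hat f$ involves only the kept estimates. □

### A.2 Proof of Theorem 6.1

The auxiliary symbols of Sections 3.4 and 4 are not used here, and some letters are redefined.

Let $q=2^m$, and identify $\mathbb F_q$ additively with $\mathbb F_2^m$. Put $\chi(u)=(-1)^{\operatorname{Tr}u}$, and expand functions on $\mathbb F_q^n$ as $F(u)=\sum_\omega\hat F(\omega)\chi(\omega\cdot u)$. Let $|\omega|$ be the number of nonzero entries of $\omega$.

A *rule* is a triple $(I,v,\sigma)$, where $I$ is a set of at most four coordinates, $v\in\mathbb F_q^I$ and $\sigma\in\{-1,0,1\}$. It *applies* to $u$ if $u_I=v$. A list of distinct rules *computes* $F$ if, for every $u$, some rule applies and the first such rule has $\sigma=F(u)$.

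#### A.2.1 A technical lemma

**Lemma A.5.** *Fix integers $r,A\ge1$. There is a constant $c$ such that, for all large $m$ and $B=(A+1)m^2$, some function $F:\mathbb F_q^n\to\{-1,0,1\}$ with $n=O(m)$ has the following properties.*

- *(a) It is computed by a list of rules.*
- *(b) It equals $-1$ on a fraction at least $q^{-c}$ of its domain.*
- *(c) $\sum_\omega|\hat F(\omega)|\le q^c$.*
- *(d) $|\hat F(\omega)|\le r2^{-B}$ whenever $|\omega|\le r$.*

*Proof.* **Step 1: one node.** We use the device of the two-envelope paradox. A node with three children draws independently an integer $J\in\{1,\dots,B\}$ with probability proportional to $2^J$, a uniform *early* child, and a uniform bit $e$. It gives each child a *time* and a bit called its *flip*:

- The early child gets time $J$ and flip $0$.
- The other two get time $J+1$. Their flip is $1$ if $J<B$, and $e$ if $J=B$.

Fix a child. For $2\le j\le B$, the pairs $(j,0)$ and $(j,1)$ have probabilities $\frac13\mathbb P(J=j)$ and $\frac23\mathbb P(J=j-1)$, which are equal. At time $B+1$ the flip is $e$. So the flip is uniform given the time, unless the time is $1$. That exception has probability at most $2^{-B}$.

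**Step 2: a tree.** Take the complete ternary tree of depth $r$ and a uniform bit $b$. Each internal node $v$ holds an independent draw $U_v$ from Step 1. Each leaf $v$ holds a pair $U_v$, made of the sequence of times along its path and the bit $b+\sum(\text{flips along its path})$. The leaf with the lexicographically first sequence is reached by always taking the early child, so its bit is $b$.

We claim that, for any set $\mathcal T$ of at most $r$ nodes and any $g$ with $|g|\le1$,

$$\big|\mathbb E\,(-1)^b\,g\big((U_v)_{v\in\mathcal T}\big)\big|\le r2^{-B}.\tag{4}$$

Call a node $u$ with parent $v$ *free* if $v\notin\mathcal T$, some leaf of $\mathcal T$ lies below $v$, and all such leaves lie in the subtree of $u$.

A leaf of $\mathcal T$ has $r$ proper ancestors. Every other element of $\mathcal T$ disqualifies at most one of them as such a parent: itself if it is internal, and the lowest common ancestor if it is a leaf. So every leaf of $\mathcal T$ has a free node on its path. Let $\mathcal U$ be the set of free nodes with no free proper ancestor. It has at most $r$ elements, their parents are distinct, and each leaf of $\mathcal T$ has exactly one of them on its path.

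Condition on the times of the nodes of $\mathcal U$, and on $U_v$ for all internal $v$ other than their parents. The variables indexed by $\mathcal T$ are then functions of the bits $b+\operatorname{flip}(u)$, $u\in\mathcal U$. If none of these times is $1$, the flips are independent and uniform, so these bits are independent of $b$. This proves (4).

**Step 3: local checks.** Encode each $U_v$ as one element of $\mathbb F_q$, which is possible for large $m$. Call a tuple of valid codes *consistent* if Step 2 can produce it. Consistency means that the times held by each leaf match those given by its ancestors, and that all leaves imply the same $b$.

These conditions are $O(\log B)\le m$ equations over $\mathbb F_2$, each a sum of functions of single nodes. So there are maps $\phi_v:\mathbb F_q\to\mathbb F_q$ such that a tuple of valid codes is consistent exactly when $\sum_v\phi_v(U_v)=0$.

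Take a square grid whose rows are indexed by the nodes, and put a variable in $\mathbb F_q$ on each edge. Require the edges at the first vertex of row $v$ to sum to $\phi_v(U_v)$, and the edges at every other vertex to sum to $0$. Each constraint involves at most four variables. The grid is connected, so solutions exist exactly for consistent tuples, and their number is then constant.

Fix at most $r$ edges, and call a row *cut* if it contains one of them. The grid has more than $r$ columns, so some column avoids these edges. Hence the uncut rows stay connected when the edges are removed.

Suppose that two consistent tuples agree on the cut rows. The differences between their required sums lie on uncut rows and add up to zero. They can therefore be realized by edge values that vanish on the fixed edges. Adding these values is a bijection between the two solution sets. Thus, in a uniform solution, the law of the fixed edges depends only on the $U_v$ of the cut rows.

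**Step 4: weights.** For each internal node $v$, add $B/m$ *weight variables*, holding bits $w_{v,1},\dots,w_{v,B}$. Require $w_{v,j}=0$ for each $j>J_v$. Each of these constraints involves two variables, and together they have $2^{J_v}$ solutions.

Let $F=(-1)^b$ if all codes are valid and all constraints hold, and $F=0$ otherwise. Let $c$ be the number of node and edge variables. We now verify the four properties.

(a) List first, with output $0$, all assignments that give an invalid code or violate a constraint. Then list the possible values of the leaf variables in lexicographic order of their times, each with the sign given by its bit.

(b) Fix a consistent tuple with $b=1$ and all $J_v=B$, and one solution on the grid. The weight variables are then unconstrained.

(c) For each value of the node and edge variables, the corresponding part of $F$ is zero or a signed indicator of an affine $\mathbb F_2$-subspace. Such an indicator has Fourier $\ell_1$ norm $1$.

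(d) Condition a uniform input on $F\ne0$. By Steps 3 and 4, the node variables have the law of Step 2. Given them, the edge variables and the weights of the different nodes are independent. So the conditional expectation of a character with $|\omega|\le r$ depends on at most $r$ node variables, and (4) applies. □

#### A.2.2 The hard instances

Tolerating an exponent implies tolerating any larger one, so we may assume $1\le a<\vartheta$. We may also take $A_1\ge3$ to be an integer. Choose an integer $A_0$ with $A_0(1-a/\vartheta)>4$, and put $A=A_0A_1$. The constant $r$ is chosen later.

For large $N$, apply Lemma A.5 with $m=\lceil\sqrt{\log_2N}\rceil$. Then $q$ and $2^n$ are $N^{o(1)}$. Let $G$ be the part of $F$ with frequencies $|\omega|>r$. By (c) and (d),

$$\|\hat G\|_1\le N^{o(1)},\qquad\sup|F-G|\le N^{-A-1+o(1)}.\tag{5}$$

Let $p=N^{-A_0}$. Let $\Delta$ and $u_0$ be the largest integer powers of $2$ with $2\Delta\le p^\gamma$ and $u_0\le\Delta^\beta$. Put

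$$\epsilon=\tfrac14u_0\Delta q^{-c}=N^{-A_0/\vartheta-o(1)},$$

so that $\epsilon^{-A_1}\le N^A$.

For $s\in\mathbb F_q^N$, we define a law $\tilde P_s$ on three kinds of points. We describe it through the *bias* $\mathbb E[Y\mid X]$.

- **Hubs** are the rules $(I,v,\sigma)$ on $\mathbb F_q^N$. Each has mass $p$ and bias $\Delta(1+2\sigma)$. A hub is *clean* if it applies to $s$. The total mass of the hubs is $N^{4-A_0+o(1)}\le\epsilon^a=o(u_0)$.
- **Ordinary points** are the tuples $x=(i_j,a_j,c_j)_{j\le n}$, with distinct indices $i_j\le N$, $a_j\in\mathbb F_q^*$ and $c_j\in\mathbb F_q$. They have equal masses, chosen so that hubs and ordinary points together, the *core*, have mass $u_0$. The bias is $\Delta(1+2F(u^s(x)))$, where $u^s(x)_j=a_js_{i_j}+c_j$.
- **Rungs** $y_l$ are indexed by the $l\ge1$ with $u_l:=2^lu_0\le1$. The rung $y_l$ has mass $u_{l-1}$ and bias $u_l^\gamma$.

For an ordinary $x$, each rule in the list of $F$, applied to $u^s(x)$, is a condition on at most four coordinates of $s$. It thus corresponds to a hub with the same output, and distinct rules give distinct hubs. If the list has length $\ell$, put the $i$-th of these hubs at distance $1+i/(\ell+1)$ from $x$. All other nonzero distances in the core are $2$. The rung $y_l$ is at distance $2^{l+1}$ from the core and from the lower rungs. This defines a metric, and neither it nor the marginal depends on $s$.

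Let $P_s$ be $\tilde P_s$ conditioned on avoiding the hubs that are not clean. Then $\tilde P_s$ is a contamination of $P_s$ at level $\epsilon^a$.

**Lemma A.6.** *For large $N$, $P_s$ satisfies (H1) and (H2) with $C=L=1$.*

*Proof.* The margin $\zeta(\eta)$ is the absolute bias, and $\|\eta(x)-\eta(z)\|$ is half the absolute difference of biases. Under $P_s$, the core and the first $l$ rungs have total mass between $(1-o(1))u_l$ and $u_l$.

The margin is at least $\Delta$ on the core, and $u_0\le\Delta^\beta$. It is $u_l^\gamma$ at $y_l$, and $u_l\le(u_l^\gamma)^\beta$. This gives (H1).

For distinct $x,z$ in the core and in the support, $\|\eta(x)-\eta(z)\|\le2\Delta\le p^\gamma$. So (H2) holds as soon as $B(x,\rho(x,z))$ contains a clean hub. The only exception is when $x$ is ordinary and $z$ is the first clean hub of its list. In that case $\eta(x)=\eta(z)$, by Lemma A.5(a).

For $y_l$ and a lower point, the open balls in both directions have mass at least $(1-o(1))u_{l-1}$. The regression functions differ by at most $(2^\gamma u_{l-1}^\gamma+3\Delta)/2$. This suffices, because $\vartheta>1$ gives $\gamma<1$, and $\beta\gamma<1$ gives $\Delta=o(u_0^\gamma)$. □

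Let $\tilde P_\circ$ be the *null* law, obtained by giving every ordinary point the bias $\Delta$. Define

$$\Gamma(f)=-\mathbb E\big[Y\,\mathbb 1\{X\text{ is ordinary},\ f(X)=-1\}\big].$$

Under $\tilde P_\circ$, every $f$ has $\Gamma(f)\le0$. Under $\tilde P_s$, the vector $u^s(X)$ is uniform on ordinary points, so the Bayes classifier has $\Gamma\ge\frac12u_0\Delta q^{-c}=2\epsilon$. The shortfall in $\Gamma$ of any $f$ is at most its excess risk under $P_s$. Hence

$$\mathcal E(f)\le\epsilon\text{ under }P_s\quad\Longrightarrow\quad\Gamma(f)\ge\epsilon\text{ under }\tilde P_s.\tag{6}$$

#### A.2.3 Statistical queries

Take $r=3A+1$. The means of a query under $\tilde P_s$ and $\tilde P_\circ$ differ by at most $|\mathbb E_x\,\psi(x)F(u^s(x))|$. Here $x$ is a uniform ordinary point, and $\psi$ depends only on the query and satisfies $|\psi|\le1$.

Write $\omega\cdot u^s(x)=\mathbf a_\omega(x)\cdot s+\sum_j\omega_jc_j$. The vector $\mathbf a_\omega(x)$ is uniform among those with $|\omega|$ nonzero entries. For $|\omega|>r$ and uniform $s$, orthogonality of characters gives

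$$\mathbb E_s\big(\mathbb E_x\,\psi(x)\chi(\omega\cdot u^s(x))\big)^2\le\mathbb P\big(\mathbf a_\omega(x)=\mathbf a_\omega(x')\big)\le\binom Nr^{-1},$$

where $x'$ is an independent copy of $x$. By (5) and the inequalities of Minkowski and Markov, the two means differ by more than $N^{-A}$ for a fraction at most $N^{2A-r+o(1)}$ of the vectors $s$.

Answer all queries according to $\tilde P_\circ$, and treat $\Gamma(\hat f)$ as one more query. These at most $N^A+1$ queries are independent of $s$. With probability $1-o(1)$, all answers are valid for $\tilde P_s$, and $\Gamma(\hat f)\le N^{-A}<\epsilon$ under $\tilde P_s$. By (6), the learner fails with probability $1-o(1)$ for some $s$. This proves item 1.

#### A.2.4 Reduction from sparse equations

Let $k\ge2$ be given by Assumption 4 for $N^{A+2}$ equations, and take $r=2k^2$.

**Other sparsities.** The sum of two $k$-sparse equations has exactly $2k-1$ nonzero coefficients with probability $\Omega(1/N)$. Every integer $i$ with $r<i\le n$ is a nonnegative integer combination of $k$ and $2k-1$. We add equations of these two sparsities accordingly, and start again if their supports meet.

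This produces an $i$-sparse equation from $O(nN)$ equations on average. Its coefficient vector is uniform, because the procedure is invariant under permuting and rescaling coordinates. Rejections depend only on the coefficients. So in the planted case, the right-hand side is exact with a known probability at least $2^{-n}$, and uniform otherwise. By adding noise we make this probability $2^{-n}$. In the null case the right-hand side is uniform.

**Simulating the pool.** Hubs and rungs are sampled directly, since their labels do not depend on $s$. An ordinary point is sampled as follows.

1. Draw $\omega$ with probability $|\hat G(\omega)|/\|\hat G\|_1$, and take an $|\omega|$-sparse equation $(\mathbf a,b)$.
2. Match the support of $\mathbf a$ with that of $\omega$ at random. This defines $i_j$ and $a_j=\mathbf a_{i_j}/\omega_j$ whenever $\omega_j\neq0$.
3. Complete these entries uniformly to an ordinary point $x$.
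4. Draw $Y\in\{-1,1\}$ with mean
$$\Delta\Big(1+2^{n+1}\|\hat G\|_1\operatorname{sign}(\hat G(\omega))\,\chi\big(b+\textstyle\sum_j\omega_jc_j\big)\Big).$$

This mean lies in $[-1,1]$, since $\Delta=N^{-\Omega(1)}$. The point $x$ is uniform and independent of $\omega$.

In the null case, the bias given $x$ is $\Delta$, so the samples follow $\tilde P_\circ$. In the planted case, it is $\Delta(1+2G(u^s(x)))$. By (5), $2N^A$ simulated samples are then within total variation $o(1)$ of $2N^A$ samples from $\tilde P_s$. They use at most $N^{A+2}$ equations with probability $1-o(1)$. The tables of $F$ and $\hat G$ have size $q^n=N^{O(1)}$, so the simulation and the metric have polynomial-size circuits.

**The test.** Run the learner on the first $N^A$ samples. Estimate $\Gamma(\hat f)$ on the other $N^A\ge\epsilon^{-3}$, and answer "planted" if the estimate exceeds $\epsilon/2$.

If the learner tolerates the exponent $a$, then (6) and Hoeffding's inequality show that this answer has probability at least $2/3-o(1)$ in the planted case. It has probability $o(1)$ in the null case. This contradicts Assumption 4 and proves item 2. □

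**Remark A.2** (The statistical limit). Let $\gamma<1$. Keep the rungs, and replace the core by one atom of small mass $u_0$ and bias $\pm u_0^{1/\beta}$. As in Lemma A.6, both laws satisfy (H1) and (H2), and they also satisfy (H3) with $C_{db}=2$.

Their total variation distance is $u_0^{1+1/\beta}$, so they have a common contamination at that level. Every classifier has excess risk at least $u_0^{1+1/\beta}$ under one of them. Choose $u_0$ with $\epsilon<u_0^{1+1/\beta}\le2^{1+1/\beta}\epsilon$. Then no learner, whatever its resources, succeeds on both laws with probability above $1/2$ when $\kappa\ge2^{1+1/\beta}\epsilon$.
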